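# Horizon-Free Dynamic Surrogate Regret for the Logistic Loss under Delayed and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $K$-class classification against a moving linear comparator, with the logistic surrogate loss, an oblivious adversary, and at most $D$ pending feedbacks. We assign to each comparator path $U$ a cost $\Gamma(U)$ that is, up to constants, below both known dynamic surrogate regret bounds. For features in the unit ball, a parameter-free algorithm has surrogate regret $O((D+K/\ln^2K)\,\Gamma(U))$ under bandit feedback, with no dependence on the horizon. This algorithm is not computationally efficient. Under full information we obtain $O((D+1)\Gamma(U))+1$ in polynomial time. When dimension and horizon are unrestricted, both rates are optimal path by path: up to universal constants, they lie below every attainable bound that scales quadratically and is monotone in the norm and oscillations of the comparator.

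## 1 Introduction

In each round $t=1,\dots,T$ of online multiclass classification, the learner sees $x_t\in\mathbb R^d$ and predicts $y'_t\in[K]$, where $K\ge2$. The feedback is the label $y_t$ in the full information setting and the bit $\mathbb 1[y'_t\ne y_t]$ in the bandit setting. It arrives at the end of round $t+d_t$. Let $\mathcal P_t$ be the set of earlier rounds whose feedback is missing when round $t$ starts, and let $D=\max_t|\mathcal P_t|$ and $X=\max_t\|x_t\|$. Examples and delays are fixed before play begins.

We compare the number of mistakes $M_T$ with the logistic loss of a *path* $U=(U_1,\dots,U_T)$ of matrices in $\mathbb R^{K\times d}$:

$$\mathbb E[M_T]\le\sum_{t=1}^T\ell_t(U_t)+\mathcal R_T,\qquad \ell_t(W)=-\log_2\sigma_{y_t}(Wx_t).$$

Here $\sigma$ is the softmax and $\mathcal R_T$ is the dynamic surrogate regret.

Razawy, Masarotto and van der Hoeven [2026] showed that a learner needs to randomize only on *unstable* rounds, where an update could change its prediction. They derived bounds for delayed feedback, bandit feedback and moving comparators. Three gaps remain:

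- Their dynamic bound needs full information without delay, and it is incomparable with the path-length bound of Sakaue et al. [2025].
- Their bandit bounds grow as $\sqrt T$, because the learner also explores on stable rounds.
- Their algorithms for the logistic loss need tuning.

We close these gaps together, at the expense of running time. In this introduction we take $X\le1$.

**Delayed bandit feedback.** We define a cost $\Gamma(U)$ that equals $\|U\|^2$ for a fixed comparator. An algorithm that is told only $K$ guarantees, for all paths,

$$\mathcal R_T=O\Big(\Big(D+\frac{K}{\ln^2K}\Big)\Gamma(U)\Big)$$

(Theorem 6). It never explores on stable rounds. It is not computationally efficient.

**Delayed full information feedback.** The same design gives $\mathcal R_T=O((D+1)\Gamma(U))+1$ in polynomial time (Theorem 5). Up to constants, this implies both earlier dynamic bounds for the logistic loss. It can be informative when both are vacuous.

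**A characterization of attainable bounds.** Consider any bound $\Psi(U)$ that scales quadratically and does not grow when the path is retimed, made smaller, or made to oscillate less. If some learner attains $\Psi$ in all dimensions and for all horizons, then $\Psi$ is at least a universal constant times our bound, at every path (Corollary 10). So the dependence on $D$, on $K$ and on the movement of the comparator is optimal within this class.

**Table 1.** Surrogate regret for the logistic loss, up to constants, for $X\le1$. Here $R=\max_t\|U_t\|$, $P_1$ is the path length, and $\bar U$ is arbitrary.

| Reference | Feedback | Comparator | Bound | Polynomial time |
|---|---|---|---|---|
| Sakaue et al. [2025] | full | moving | $R^2+RP_1$ | yes |
| Razawy et al., Cor. C.3 | full | moving | $\lVert\bar U\rVert^2+\sum_t\lVert U_t-\bar U\rVert^2$ | yes |
| Razawy et al., Thm. 7 | full, delayed | fixed | $(D+1)R^2$ | yes |
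| Razawy et al., Thm. 8 | bandit, delayed | fixed | $R\sqrt{KT}+(D+K)R^2$ | yes |
| Theorem 5 | full, delayed | moving | $(D+1)\Gamma(U)+1$ | yes |
| Theorem 6 | bandit, delayed | moving | $(D+K/\ln^2K)\Gamma(U)$ | no |

**Organization.** Section 2 develops the cost $\Gamma$ and the algorithm. Section 3 gives the upper bounds and Section 4 the lower bounds. Proofs are in the appendices. Our constants are large and we have not optimized them.

### 1.1 Further Related Work

The surrogate gap technique is due to van der Hoeven [2020]. Shibukawa et al. [2025] applied it with bandit and delayed feedback and left open whether $\sqrt T$ is necessary. Theorem 6 shows that it is not, if running time is unrestricted.

For fixed comparators, finite bandit mistake bounds are known on separable data [Daniely and Helbertal, 2013, Beygelzimer et al., 2019, Filmus et al., 2024]. Small-loss bounds are known for finite policy classes [Allen-Zhu et al., 2018].

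Path-length bounds go back to Herbster and Warmuth [2001]; see also Cavallanti et al. [2007]. In online convex optimization, Zhang et al. [2023] and Jacobsen and Orabona [2024] use Haar decompositions to obtain multiscale bounds with factors polylogarithmic in $T$. These are the closest relatives of our dyadic decomposition. Qiu et al. [2026] and Rumi et al. [2026] give parameter-free dynamic bounds with delayed and bandit feedback respectively, both growing with $\sqrt T$.

We borrow several tools:

- The functional $\sqrt\Gamma$ is a discrete form of the atomic $U^2$ norm of Koch and Tataru [2005].
- Convexity of a regularized objective in its kernel weights is from Lanckriet et al. [2004].
- Log-concave mixtures appear in Kalai and Vempala [2002], and shifted Gaussian posteriors in Kakade and Ng [2004].
- Random subsampling of feedback is standard in label-efficient prediction [Cesa-Bianchi et al., 2005].
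- Reducing the labels to a short list is used by Brukhim et al. [2022].
- Our lower bound repeats examples as in Weinberger and Ordentlich [2002] and Daniely and Helbertal [2013]. Its tree is in the spirit of Talagrand [1987] and of the curve subdivisions of Herron and Meyer [2012].

**Notation.** Norms are Euclidean or Frobenius, $e_k$ is a standard basis vector, and $(a)_+=\max\{a,0\}$. The letters $c$ and $C$ denote universal positive constants that may change between occurrences. A *block* is a set $Q=\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$. We set $b=1$ under full information and $b=K/\ln^2K$ under bandit feedback.

## 2 Stability in Tracking and Algorithm Design

### 2.1 The Cost of a Comparator Path

**Definition 1.** A *decomposition* of $U$ is a finite family of intervals $I\subseteq[T]$, with repeats allowed, together with matrices $V_I$ and weights $w_I>0$ such that

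$$U_t=\sum_{I\ni t}V_I\quad\text{and}\quad\sum_{I\ni t}w_I\le1\qquad\text{for all }t.$$

The cost $\Gamma(U)$ is the infimum of $\sum_I\|V_I\|^2/w_I$ over decompositions. The cost at tolerance $\delta$ is

$$\Gamma_\delta(U)=\inf\{\Gamma(U'):\max_t\|U_t-U'_t\|\le\delta\}.$$

Let $R=\max_t\|U_t\|$. For $p\in\{1,2\}$ let $P_p$ be the maximum of $\sum_i\|U_{t_{i+1}}-U_{t_i}\|^p$ over $t_1<t_2<\cdots$. Thus $P_1$ is the path length and $P_2$ is the quadratic variation.

**Proposition 2.** *For every $\bar U$ and $0<\delta\le R$,*

$$\Gamma(U)\le2\|\bar U\|^2+2\sum_t\|U_t-\bar U\|^2,\qquad\sqrt{\Gamma(U)}\le R+7\sqrt{RP_1},$$

$$\sqrt{\Gamma_\delta(U)}\le R+2\sqrt{P_2}\,\lceil\log_2(2R/\delta)\rceil.$$

### 2.2 Stability as a Lookahead Property

The learner keeps a list $S=((x_1,Y_1),\dots,(x_n,Y_n))$ of stored examples. Here $\|x_i\|\le1$, and $Y_i\subseteq[K]$ is known to contain the label $y_i$. Time is measured by position in this list, so rounds that are not stored do not advance it.

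Give every block an independent exponential weight $\lambda_Q$ with mean $1/(400|Q|)$. Then $\Lambda_i=\sum_{Q\ni i}\lambda_Q$ has mean $1/200$. For matrices $V_Q$ indexed by blocks, write $V(i)=\sum_{Q\ni i}V_Q$. With $\beta=1/25$, we use two potentials of the form

$$\Phi(S)=-\tfrac1\beta\ln\mathbb E\,e^{-\beta G(S)}.$$

Both vanish on the empty list.

The *convex potential* $\Phi_\theta$, for $\theta\ge1$, requires $Y_i=\{y_i\}$. With $l_\theta(g,y)=-\theta^{-1}\ln\sigma_y(\theta g)$, it uses

$$G(S)=\min_V\Big\{\sum_{i=1}^n l_\theta(V(i)x_i,y_i)+\sum_Q\frac{\|V_Q\|^2}{2\lambda_Q}\Big\}+\sum_{i=1}^n\Lambda_i.\tag{1}$$

The *Gaussian potential* $\Phi_{\rm G}$ accepts any label sets. Given $\lambda$, draw matrices $W_Q$ with independent $N(0,\lambda_Q)$ entries, and use

$$G(S)=\sum_{i=1}^n\Big(1-\sum_{k\in Y_i}\sigma_k(W(i)x_i)\Big).\tag{2}$$

The next lemma says that a new example is cheap to store under only a few labels. For the convex potential it is a form of the stability of regularized risk minimization used by Razawy et al. [2026, Section 5].

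**Lemma 3 (Lookahead).** *Fix $S$ and $\|x\|\le1$. Let $\Delta(Y)$ be the change in the potential when $(x,Y)$ is appended. Then $\Delta(Y)\ge0$, and:*

*(a) For $\Phi_1$, there is a distribution $p$ on $[K]$ with $\Delta(\{k\})\ge1-p(k)-\frac1{200}$ for all $k$.*

*(b) For $\Phi_{\rm G}$, there is a distribution $p$ with $\Delta(Y)\ge1-p(Y)-\frac1{200}$ for all $Y$.*

*(c) For $\Phi_{\ln K}$ with $K\ge64$, at most $2\sqrt K$ labels have $\Delta(\{k\})<\frac15$.*

**Lemma 4 (Comparator).** *Let $U$ be a path of length $n$, let $y_i\in Y_i$, and let $L=-\sum_i\ln\sigma_{y_i}(U_ix_i)$. Then*

$$\Phi_\theta(S)\le\frac L\theta+\frac n{100}+\frac{C\,\Gamma(U)}{\theta^2},\qquad\Phi_{\rm G}(S)\le L+\frac n{100}+C\,\Gamma(U).$$

Online linear optimization cannot supply a regret bound of the form $n/100+C\Gamma$. To see this, take scalar gradients $g_i$ that are independent random signs, so that the learner's expected loss is zero. On each cell $I$ of a partition of $[n]$ into intervals, let the comparator be $-\sum_{i\in I}g_i/(2C)$. Its gain exceeds $C\Gamma$ by at least $\sum_I(\sum_{i\in I}g_i)^2/(4C)$. The maximum of this over partitions has order $n\ln\ln n$ almost surely [Lewko and Lewko, 2015].

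### 2.3 The Algorithm

Call a round *stable* if some label has probability at least $4/5$ under $p$. A stable round with a correct prediction is never stored. Every other round has a constant surrogate gap. This gap pays for exploration, for discarded feedback, and for the term $n/100$ in Lemma 4.

**Algorithm 1.** Let $\gamma=1/100$. Start with $\hat D=b$ and two empty lists $S,S'$. The list $S$ uses $\Phi_1$ under full information and $\Phi_{\rm G}$ under bandit feedback. The list $S'$ uses $\Phi_{\ln K}$. In round $t$:

1. If $|\mathcal P_t|>\hat D$, double $\hat D$ until this fails, empty both lists, and ignore all feedback from earlier rounds.
2. Under full information set $\kappa=\gamma/\hat D$. Under bandit feedback set $\kappa=\gamma/(\hat D+8\sqrt K)$ and $\kappa'=\gamma/(\hat D+K)$.
3. Let $X_t=\max_{s\le t}\|x_s\|$ and $\tilde x_t=x_t/X_t$, with $0/0=0$. For $(S,\tilde x_t)$, find a distribution $p_t$ such that, for all label sets the potential accepts,
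$$\Delta(Y)\ge1-p_t(Y)-\tfrac1{100}.\tag{3}$$
Set $y_t^\star=\arg\max_kp_t(k)$ and $a_t=\mathbb 1[p_t(y_t^\star)<4/5]$.
4. Under bandit feedback with $K\ge64$, let $\mathcal L_t$ consist of $y_t^\star$ and the labels of Lemma 3(c) for $(S',\tilde x_t)$. Otherwise let $\mathcal L_t=[K]$.
5. If $a_t=0$, predict $y_t^\star$. Otherwise draw $y'_t$ from
$$p'_t=(1-2\gamma)p_t+\gamma\,\mathrm{unif}(\mathcal L_t)+\gamma\,\mathrm{unif}([K]).$$
6. Process the arriving feedback one round $s$ at a time, in increasing order. If either list has changed since the prediction of round $s$, call $s$ *stale* and discard it. Otherwise:
   - *Full information, with $a_s=1$ or $y_s\ne y_s^\star$.* Append $(\tilde x_s,\{y_s\})$ to $S$ with probability $\kappa$.
   - *Bandit, with $a_s=0$ and a wrong prediction.* Append $(\tilde x_s,[K]\setminus\{y_s^\star\})$ to $S$ with probability $\kappa$.
   - *Bandit, with $a_s=1$ and a correct prediction.* If $y_s\in\mathcal L_s$, append $(\tilde x_s,\{y_s\})$ to $S$ with probability $\kappa/p'_s(y_s)$. If not, append it to $S'$ with probability $\kappa'/p'_s(y_s)$.

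Under bandit feedback $|\mathcal L_t|\le8\sqrt K$, so these probabilities are at most one.

## 3 Logistic Loss

We prove our bounds for the smaller loss $\bar\ell_t=(\ell_t-\frac1{50})_+$.

### 3.1 Delayed Full Information Feedback

**Theorem 5.** *Under delayed full information feedback, Algorithm 1 satisfies, for every path $U$,*

$$\mathbb E[M_T]\le\sum_{t=1}^T\bar\ell_t(U_t)+C(D+1)X^2\,\Gamma(U).$$

*It has a randomized implementation that uses $\mathrm{poly}(t,K,d)$ arithmetic operations in round $t$ and adds at most $1$ to this bound.*

The implementation is possible because (1) is convex in $\lambda$, which makes the potential a log-concave integral.

### 3.2 Delayed Bandit Feedback

**Theorem 6.** *Under delayed bandit feedback, Algorithm 1 satisfies, for every path $U$,*

$$\mathbb E[M_T]\le\sum_{t=1}^T\bar\ell_t(U_t)+C\Big(D+\frac K{\ln^2K}\Big)X^2\,\Gamma(U).$$

The horizon disappears because the algorithm can learn from a wrong stable prediction without finding the label. That information is not convex, which is why we use $\Phi_{\rm G}$ and lose efficiency.

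The factor $K/\ln^2K$ comes from the shortlist $\mathcal L_t$. Finding a label inside it costs order $\sqrt K$. Finding a label outside it costs order $K$, but Lemma 4 with $\theta=\ln K$ charges these rounds only $\Gamma(U)/\ln^2K$.

**Corollary 7.** *Under either kind of feedback, Algorithm 1 satisfies*

$$\mathbb E[M_T]\le\sum_t\ell_t(U_t)+C(D+b)\,\Gamma_{1/125}(XU).$$

*If in every round $U_t$ scores $y_t$ at least $1$ above all other labels, then under bandit feedback $\mathbb E[M_T]\le C(K+D\ln^2K)X^2\Gamma(U)$.*

For an example, let $X=1$, let $R\ge2$ be an integer, and let $E_1,E_2,\dots$ be orthonormal matrices. Set $U_t=R^{-1}\sum_{s=t}^{t+R^4-1}E_s$. For large $T$, both earlier dynamic bounds in Table 1 exceed $T$. However $P_2\le2T/R^2$, so Proposition 2 and Corollary 7 give surrogate regret $O((D+b)(R^2+T\ln^2R/R^2))$.

## 4 Lower Bounds

Let $\mathrm{osc}_U(s,t)$ be the diameter of $\{U_s,\dots,U_t\}$. Let $U'$ be a path of any length $n$ and any feature dimension. We say that $U'$ is *calmer* than $U$, written $U'\preceq U$, if $\max_i\|U'_i\|\le\max_t\|U_t\|$ and some nondecreasing map $\tau:[n]\to[T]$ satisfies

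$$\|U'_i-U'_j\|\le\mathrm{osc}_U(\tau(i),\tau(j))\qquad\text{for all }i\le j.$$

The main step is geometric. The paths calmer than a constant multiple of $U$ can fit arbitrary labels on order $\Gamma_1(U)$ examples.

**Theorem 8.** *Let $C_0=2^{15}$. For every path $U$ there is an integer $n\ge\Gamma_1(U)/6$ with the following property. For each $y\in[K]^n$ there is a path $U^y\preceq C_0U$ of $n$ matrices in $\mathbb R^{K\times n}$ such that $U^y_ie_i=m_ie_{y_i}$ with $m_i\ge1$ for all $i$.*

**Theorem 9.** *Fix $K$, $D$, the kind of feedback, and a path $U$. Let $\delta=4C_0\ln(6K)$. For every learner, even one that knows $U$, there is an instance of some dimension and length, with $X\le1$ and at most $D$ pending feedbacks, and a path $U'\preceq U$ such that*

$$\mathbb E[M]\ge\sum_t\ell_t(U'_t)+c\,(D+b)\,\Gamma_\delta(U).$$

Call a map $\Psi$ from paths to $[0,\infty]$ *regular* if $\Psi(sU)=s^2\Psi(U)$ for $s>0$, and $U'\preceq U$ implies $\Psi(U')\le\Psi(U)$. Examples are $R^2+RP_1$, and $R^2$ times the number of constant segments.

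Call $\Psi$ *attainable* if some learner guarantees $\mathcal R_T\le\Psi(U)$ for all paths, dimensions and horizons, whenever $X\le1$ and at most $D$ feedbacks are pending.

**Corollary 10.** *Fix $K$, $D$ and the kind of feedback. Every attainable regular $\Psi$ satisfies $\Psi\ge c(D+b)\Gamma$ at every path. Every $\Psi\ge C(D+b)\Gamma$ is attainable.*

Taking $U$ constant in Theorem 9 also settles the static problem. For fixed comparators of norm at most $B$, where $B\ge2\delta$, and with dimension and horizon unrestricted, the minimax delayed bandit surrogate regret is $\Theta((D+K/\ln^2K)B^2)$.

Corollary 10 does not cover bounds that exploit a small dimension, or a comparator that returns to earlier values.

## References

Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.

D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

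A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 2007.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

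D. Herron and D. Meyer. Quasicircles and bounded turning circles modulo bi-Lipschitz maps. *Rev. Mat. Iberoam.*, 2012.

A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.

S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.

A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.

H. Koch and D. Tataru. Dispersive estimates for principally normal pseudodifferential operators. *Comm. Pure Appl. Math.*, 2005.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2015.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

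H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

A. Razawy, V. Masarotto, and D. van der Hoeven. Improved algorithms for online classification with surrogate losses. *NeurIPS*, 2026.

A. Rumi, A. Jacobsen, N. Cesa-Bianchi, and F. Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.

S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.

Y. Shibukawa, T. Tsuchiya, S. Sakaue, and K. Yamanishi. Bandit and delayed feedback in online structured prediction. *NeurIPS*, 2025.

M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.

D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

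Z. Zhang, A. Cutkosky, and I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A Details of Stability in Tracking and Algorithm Design (Section 2)

### A.1 Details of Section 2.1

**Lemma A.1.**

*(i) Passing to a subsequence does not increase $\Gamma$.*

*(ii) $\Gamma(U+U')\le2\Gamma(U)+2\Gamma(U')$, and $\max_t\|U_t\|^2\le\Gamma(U)\le\sum_t\|U_t\|^2$.*

*(iii) If $0\le X_1\le\dots\le X_T=X$, then $\Gamma((X_tU_t)_t)\le X^2\Gamma(U)$.*

*(iv) A path of length $n$ can be written as $U_i=V(i)$ using blocks $Q\subseteq[n]$, with $\sum_Q\|V_Q\|\sqrt{|Q|}\le7\sqrt{n\Gamma(U)}$.*

*Proof.* (i) Restrict the intervals to the subsequence.

(ii) For the first claim, merge two decompositions and halve the weights. The lower bound is Cauchy–Schwarz. The upper bound uses singletons of weight one.

(iii) Assume $X>0$. Put $X_0=0$ and $\alpha_s=(X_s-X_{s-1})/X$. Replace each triple $(I,V_I,w_I)$ by the triples $(I\cap[s,T],\alpha_sXV_I,\alpha_sw_I)$ with $\alpha_s>0$. Since $\sum_s\alpha_s=1$, this decomposes $(X_tU_t)_t$ at $X^2$ times the cost.

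(iv) An interval $I$ is a disjoint union of blocks, at most two of each length. These blocks satisfy $\sum\sqrt{|Q|}\le2\sqrt{|I|}/(1-2^{-1/2})<6.9\sqrt{|I|}$. Let $V_Q$ be the sum of the $V_I$ whose union uses $Q$. Since $\sum_Iw_I|I|\le n$, Cauchy–Schwarz gives

$$\sum_I\|V_I\|\sqrt{|I|}\le\Big(n\sum_I\|V_I\|^2/w_I\Big)^{1/2}.$$

Apply this to a nearly optimal decomposition. □

*Proof of Proposition 2.* A constant path $\bar U$ has cost $\|\bar U\|^2$, so the first bound follows from Lemma A.1(ii).

For the others, let $r_j=2^{1-j}R$. We build nested partitions of $[T]$ into intervals, called cells. The *anchor* of a cell is its first matrix. Level $0$ is the single cell $[T]$. To obtain level $j$, scan each cell of level $j-1$ and open a new cell whenever the distance to the current anchor exceeds $r_j$. Every $U_t$ is then within $r_j$ of its level-$j$ anchor.

Let $N_j$ count the cells newly opened at level $j$. They correspond to increments larger than $r_j$ over nonoverlapping time intervals. Hence $N_jr_j\le P_1$ and $N_jr_j^2\le P_2$.

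Put $U_1$ on $[T]$. On each newly opened cell, put its anchor minus its parent's anchor, which has norm at most $2r_j$. Stop at level $J$. Give level $0$ a weight proportional to $R$ and level $j$ a weight proportional to $2r_j\sqrt{N_j}$. This yields

$$\sqrt{\Gamma_{r_J}(U)}\le R+2\sum_{j=1}^Jr_j\sqrt{N_j}.$$

For large $J$ the decomposition is exact, and $r_j\sqrt{N_j}\le\sqrt{r_jP_1}$ gives the second bound. Taking $J=\lceil\log_2(2R/\delta)\rceil$ gives the third. □

### A.2 Details of Section 2.2

*Proof of Lemma 3.* Let $\mathbb E_S$ be expectation under the prior reweighted by $e^{-\beta G(S)}$. Suppose that appending $(x,Y)$ raises $G$ by at least a random variable $Z\in[0,1]$. Then $\Delta(Y)\ge0$, and Hoeffding's lemma gives

$$\Delta(Y)\ge-\tfrac1\beta\ln\mathbb E_Se^{-\beta Z}\ge\mathbb E_SZ-\tfrac\beta8=\mathbb E_SZ-\tfrac1{200}.\tag{4}$$

This proves (b), with $p=\mathbb E_S\,\sigma(W(n+1)x)$.

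For the convex potential, fix $\lambda$ with all $\Lambda_i$ finite. Let $\hat V$ be the minimizer in (1), and let $g=\hat V(n+1)x$. By strong convexity and Cauchy–Schwarz, moving to $\hat V+H$ raises the old objective by at least

$$\sum_Q\frac{\|H_Q\|^2}{2\lambda_Q}\ge\frac{h^2}{2\Lambda_{n+1}},\qquad h=\|H(n+1)\|.$$

The function $l_\theta(\cdot,k)$ is $\sqrt2$-Lipschitz, so the new example contributes at least $l_\theta(g,k)-\sqrt2h$. Moreover,

$$\frac{h^2}{2\Lambda_{n+1}}-\sqrt2h+\Lambda_{n+1}\ge0.$$

Thus appending $(x,\{k\})$ raises $G$ by at least $l_\theta(g,k)$, where $g$ does not depend on $k$.

For (a), use $l_1(g,k)\ge1-\sigma_k(g)$ in (4), with $p=\mathbb E_S\,\sigma(g)$.

For (c), let $u_k$ be the probability under $\mathbb E_S$ that $\sigma_k(\theta g)>K^{-1/2}$. Then $\sum_ku_k\le\sqrt K$. Outside this event $l_\theta(g,k)\ge\frac12$, so (4) gives $\Delta(\{k\})\ge\frac12(1-u_k)-\frac1{200}$. Hence $\Delta(\{k\})<\frac15$ forces $u_k>\frac12$. □

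*Proof of Lemma 4.* For the prior $\nu_0$ and any distribution $\nu$, we have

$$\Phi(S)\le\mathbb E_\nu G(S)+\mathrm{KL}(\nu\|\nu_0)/\beta.$$

Apply Lemma A.1(iv) to $U/\theta$, with $\theta=1$ in the Gaussian case. Put $A=\sum_Q\|V_Q\|\sqrt{|Q|}$, so that $A\le7\sqrt{n\Gamma(U)}/\theta$.

Under $\nu$, shift each $\lambda_Q$ upward by $\|V_Q\|/\sqrt{|Q|}$. Shifting an exponential variable of mean $\mu$ by $a$ costs divergence $a/\mu$, so the shifts cost $400A$ in total. Under $\nu$ we also have

$$\sum_Q\frac{\|V_Q\|^2}{\lambda_Q}\le A,\qquad\mathbb E_\nu\sum_{i\le n}\Lambda_i=\frac n{200}+A.$$

Substituting $V$ in (1) gives $\Phi_\theta(S)\le L/\theta+n/200+CA$.

In the Gaussian case, also shift the mean of $W_Q$ to $V_Q$. This costs a further divergence of at most $A/2$. Given $\lambda$, we have $W(i)x_i=f+\xi$, where $f=U_ix_i$ and $\xi$ has independent centered Gaussian entries of variance at most $\Lambda_i$. By Jensen's inequality,

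$$\mathbb E[-\ln\sigma_{y_i}(f+\xi)]\le\ln\sum_k\mathbb Ee^{f_k+\xi_k}-f_{y_i}\le-\ln\sigma_{y_i}(f)+\Lambda_i/2.$$

The $i$th term of (2) is at most $-\ln\sigma_{y_i}(f+\xi)$. Therefore $\Phi_{\rm G}(S)\le L+n/200+CA$.

In both cases $CA\le n/200+C'\Gamma(U)/\theta^2$, which finishes the proof. □

## B Details of Logistic Loss (Section 3)

### B.1 The Mistake Bounds of Theorems 5 and 6

Replacing $x_t$ by $\tilde x_t$ and $U_t$ by $X_tU_t$ leaves the losses unchanged. By Lemma A.1(i) and (iii), every subsequence of the new path has cost at most $\Gamma^\star=X^2\Gamma(U)$. Write $\ell_t=\ell_t(U_t)$ and $\bar\ell_t=\bar\ell_t(U_t)$.

The restarts divide time into *phases*, which depend only on the delays. Fix one phase. For the analysis, process any feedback still missing at its end just after its last prediction. This changes no prediction.

Let $m_t=\mathbb 1[y_t\ne y_t^\star]$ if $a_t=0$, and $m_t=1-p_t(y_t)$ if $a_t=1$. We distinguish three types of round:

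- *idle*, if $a_t=0$ and $y_t=y_t^\star$;
- *outlying*, if $a_t=1$ and $y_t\notin\mathcal L_t$;
- *ordinary*, otherwise.

Idle rounds have no mistakes. On the other rounds the probability of a mistake is at most $m_t+2\gamma$. Only ordinary rounds enter $S$, and only outlying rounds enter $S'$. Put $z_t=m_t+3\gamma-\bar\ell_t$.

**Stored rounds.** A stored round is not stale. It was therefore predicted after all earlier insertions, using exactly the lists present when it is stored. In particular, the stored rounds appear in time order.

Consider $t\in S$, with stored label set $Y_t$. If $a_t=0$, then $m_t=1$ and $1-p_t(Y_t)\ge\frac45$. If $a_t=1$, then $m_t=1-p_t(Y_t)>\frac15$. In both cases

$$m_t+\tfrac1{12}\le\frac{1-p_t(Y_t)}{\ln2}.$$

Sum this over $S$, telescope (3), and apply Lemma 4:

$$\sum_{t\in S}\big(m_t+\tfrac1{12}\big)\le\sum_{t\in S}\ell_t+\frac{|S|}{50\ln2}+C\Gamma^\star.$$

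Since $\frac1{12}-\frac1{50\ln2}>3\gamma+\frac1{50}$, we obtain

$$\sum_{t\in S}z_t\le C\Gamma^\star.\tag{5}$$

The list $S'$ is used only when $K\ge64$, and each insertion raises its potential by at least $\frac15$. Since $\ln2/\ln K\le\frac16$, Lemma 4 gives

$$\Big(\frac15-\frac1{100}\Big)|S'|\le\frac16\sum_{t\in S'}\ell_t+\frac{C\Gamma^\star}{\ln^2K}.$$

Multiply by six and use $m_t+3\gamma+\frac1{50}\le1.14$ to obtain

$$\sum_{t\in S'}z_t\le C\Gamma^\star/\ln^2K.\tag{6}$$

**Subsampling.** Give each round its own independent random bits for prediction and storage. The order in which feedback is processed is deterministic. Let $\mathcal G_t$ be generated by the bits of the rounds processed before round $t$. Then $p_t$, $\mathcal L_t$, the type of round $t$, and whether it is stale are all $\mathcal G_t$-measurable. The bits of round $t$ are independent of $\mathcal G_t$.

Let $A_t$ indicate that $t$ is ordinary and not stale. Let $A'_t$ indicate that it is outlying and not stale. Conditionally on $\mathcal G_t$, such rounds are stored with probability exactly $\kappa$ and $\kappa'$ respectively. So (5) and (6) give

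$$\mathbb E\sum_tA_tz_t\le\frac{C\Gamma^\star}\kappa,\qquad\mathbb E\sum_tA'_tz_t\le\frac{C\Gamma^\star}{\kappa'\ln^2K}.\tag{7}$$

**Stale rounds.** An insertion at the end of round $t$ can make stale only the other members of $\mathcal P_t\cup\{t\}$. There are at most $\hat D$ of these. Since $\hat D\kappa\le\gamma$ and $\hat D\kappa'\le\gamma$, the expected number of stale rounds is at most

$$\hat D\,\mathbb E\big[|S|+|S'|\big]\le\gamma\,\mathbb E\sum_t(A_t+A'_t).$$

**Conclusion.** Charge one mistake to each stale round. By (7), the expected number of mistakes in the phase is at most

$$\mathbb E\sum_t(A_t+A'_t)(m_t+3\gamma)\le\sum_t\bar\ell_t+\frac{C\Gamma^\star}\kappa+\frac{C\Gamma^\star}{\kappa'\ln^2K}.$$

The last term is absent under full information. Under bandit feedback, $\hat D\ge K/\ln^2K\ge c\sqrt K$. In either case the terms after the sum total at most $C\hat D\Gamma^\star$.

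The values of $\hat D$ at least double between phases and never exceed $\max\{b,2D\}$. Summing over phases proves both mistake bounds. □

### B.2 The Running Time in Theorem 5

We use the following result [Applegate and Kannan, 1991, Lovász and Vempala, 2006]. Let $F$ be convex and $L$-Lipschitz on $[0,B]^m$, and suppose it can be evaluated to any required precision. Then $\int e^{-F}$ can be estimated within a factor $1\pm\varepsilon$, with probability $1-\eta$, using $\mathrm{poly}(m,LB,1/\varepsilon,\ln(1/\eta))$ operations and evaluations.

Take $\theta=1$ and a list of length $n\ge1$. Only blocks that meet $[n]$ affect $G$. We need four properties.

- *Convexity.* The function $\|V_Q\|^2/\lambda_Q$ is jointly convex, so $G$ is convex in $\lambda$.
- *Lipschitz bound.* Optimality gives $\|\hat V_Q\|\le\sqrt2n\lambda_Q$. So $\partial G/\partial\lambda_Q=|Q\cap[n]|-\|\hat V_Q\|^2/(2\lambda_Q^2)$ has absolute value at most $n^2$.
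- *Finitely many variables.* Set $\lambda_Q=0$ for all blocks longer than $N\ge n^2$. This changes $G$ by at most $n^2Z$, where $Z=\sum_{2^j>N}\lambda_{[2^j]}$ is independent of the remaining weights. It changes $\Phi_1$ by at most $\beta^{-1}\ln\mathbb Ee^{\beta n^2Z}=O(n^2/N)$. For $N=Cn^2$, only $O(n)$ variables remain.
- *Bounded domain.* We have $0\le G\le n\ln K+\sum_i\Lambda_i$, so $\mathbb Ee^{-\beta G}\ge e^{-Cn\ln K}$. The weights have exponential tails. Restricting each to $[0,C'n\ln K]$ therefore causes an arbitrarily small constant relative error.

After the substitution $V_Q=\sqrt{\lambda_Q}V'_Q$, the problem in (1) is smooth and strongly convex with polynomial condition number. Gradient descent thus evaluates $G$ to high precision in polynomial time.

It follows that in round $t$ we can compute estimates $\hat\Delta_k$ of all $\Delta(\{k\})$ within $\frac1{400}$, with failure probability at most $1/(3t^2)$. On success, Lemma 3(a) shows that the numbers $(1-\hat\Delta_k-\frac3{400})_+$ sum to at most one. Any distribution $p_t$ that dominates them satisfies (3). If their sum exceeds one, we take $p_t$ uniform.

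On failure, (3) is violated by at most one. Include the estimation randomness in $\mathcal G_t$. Appendix B.1 then applies with $1/\ln2$ added to the loss of each failed round. The expected total added is at most $\sum_t1/(3t^2\ln2)<1$. □

### B.3 Proof of Corollary 7

The loss $\ell_t$ is $(\sqrt2X/\ln2)$-Lipschitz. If $X\|U_t-U'_t\|\le\frac1{125}$, then $\bar\ell_t(U'_t)\le\ell_t(U_t)$. Applying Theorems 5 and 6 to $U'$ proves the first claim.

For the second claim, apply Theorem 6 to $\ln(75K)\,U$. Its logistic losses are at most $1/(75\ln2)<\frac1{50}$, so every $\bar\ell_t$ vanishes. □

## C Details of Lower Bounds (Section 4)

### C.1 Proof of Theorem 8

Merge equal consecutive matrices. This changes neither $\Gamma_1(U)$ nor the set of calmer paths. If a single matrix remains, take $n=\lfloor R^2\rfloor\ge(R-1)_+^2=\Gamma_1(U)$ and the constant path $\sum_ie_{y_i}e_i^\top$.

Otherwise, extend $U$ to $[1,T]$ by linear interpolation. For a real interval $I$, let $\rho(I)$ be the diameter of its image. For integers $u\le v$ we have $\rho([u,v])=\mathrm{osc}_U(u,v)$.

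**A tree of intervals.** Let $r_j=16^{-j}\rho([1,T])$. The root is $[1,T]$. To split a node of depth $j$, repeatedly cut off from the left an interval with $\rho=r_{j+1}$. When the remainder has $\rho<r_{j+1}$, join it to the last piece. By uniform continuity there are finitely many pieces. Every node of depth $j$ satisfies

$$r_j\le\rho(I)<2r_j.$$

Stop at a depth $J$ with $2r_J\le\min_t\|U_{t+1}-U_t\|$. Each leaf then contains at most one integer. We assign shared endpoints to the interval on the right, so each integer lies in exactly one node of each depth.

Call a node *rich* if it has more than 64 children. Call the children of rich nodes *heirs*. A node is *good* if it is the root, or an heir that is neither a first nor a last child. Every node has at most 64 children that are not good.

Put $s_I=64r_j$ for nodes of depth $j\ge1$, and $s_I=128R\ge64r_0$ for the root.

**Lemma C.1.** *There are functions $\phi_I:[1,T]\to[0,1]$, one for each good node, with $\phi_I=1$ on $I$, such that for integers $u\le v$,*

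$$\sum_{I\text{ good}}s_I\phi_I(u)\le C_0R,\qquad\sum_{I\text{ good}}s_I|\phi_I(u)-\phi_I(v)|\le C_0\,\mathrm{osc}_U(u,v).$$

*Proof.* We define a measure $\mu_I$ of mass $\rho(I)$ on each node. On a leaf it is uniform. On any other node, summing over its children $H$, set

$$\mu_I=c_I\sum_H\mu_H,\qquad c_I=\frac{\rho(I)}{\sum_H\rho(H)}.$$

The triangle inequality gives $c_I\le1$. If $I$ is rich and has depth $j$, then $c_I\le2r_j/(64r_{j+1})=\frac12$.

Fix a node $A$. List the heirs among $A$ and its ancestors as $H_0,H_1,\dots$, deepest first. Then $\mu_{H_i}(A)$ is $\rho(A)$ times the product of the $c_I$ from $H_i$ down to the parent of $A$. This product includes the rich parents of $H_0,\dots,H_{i-1}$, so it is at most $2^{-i}$. Hence

$$\sum_i\mu_{H_i}(A)\le2\rho(A).\tag{8}$$

Set $\phi_I=1$ for the root. For another good node $I$, with adjacent siblings $I^-$ and $I^+$, set

$$\phi_I(u)=\frac{\mu_{I^-}([1,u])}{\rho(I^-)}-\frac{\mu_{I^+}([1,u])}{\rho(I^+)}.$$

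This function rises from zero to one across $I^-$ and returns to zero across $I^+$. At any point, at most three functions of each depth are nonzero. The first sum in the lemma is therefore at most $128R+192\sum_{j\ge1}r_j\le154R$.

For the second sum, let $u<v$ and $\omega=\mathrm{osc}_U(u,v)\ge2r_J$. The depths with $r_j\le\omega$ contribute at most

$$64\cdot6\sum_{j:\,r_j\le\omega}r_j\le64\cdot7\omega.$$

If other depths exist, let $m$ be the largest with $r_m>\omega$. Then $m<J$ and $r_m\le16\omega$. The interval $[u,v]$ contains no node of depth $m$, so two such nodes $A_1,A_2$ cover it.

A good node of depth $j$, with $1\le j\le m$, satisfies

$$r_j|\phi_I(u)-\phi_I(v)|\le\mu_{I^-}([u,v])+\mu_{I^+}([u,v]).$$

The nodes $I^\pm$ are heirs, and each heir occurs in this way at most twice. By (8), these depths contribute at most

$$64\cdot4\big(\rho(A_1)+\rho(A_2)\big)\le64\cdot16r_m\le64\cdot256\,\omega.$$

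Finally, $64\cdot263<C_0$. □

**Choosing the examples.** For nonnegative integers $n_1,\dots,n_T$, write $n(I)=\sum_{t\in I}n_t$ and $n=\sum_tn_t$. Choose them to maximize

$$\sum_{I\text{ good}}s_I\sqrt{n(I)}-n.$$

A maximizer exists because this expression tends to $-\infty$ with $n$. For good $I$, let $q_I=s_I(\sqrt{n(I)+1}-\sqrt{n(I)})$. Raising $n_t$ by one cannot help, so

$$\sum_{\text{good }I\ni t}q_I\le1\qquad\text{for all }t.\tag{9}$$

Lowering $n_t$ by one cannot help either. Since $\sqrt k-\sqrt{k-1}\le1/\sqrt k$, this gives

$$\sum_{\text{good }I\ni t}\frac{s_I}{\sqrt{n(I)}}\ge1\qquad\text{whenever }n_t\ge1.\tag{10}$$

**The bound $\Gamma_1(U)\le6n$.** Choose a point in each node. In a leaf that contains an integer, choose that integer. Let $V_H$ be the value of $U$ at the point of $H$, minus its value at the point of the parent of $H$. At the root, subtract nothing. Then $U_t=\sum_{H\ni t}V_H$ and $\|V_H\|\le s_H/2$.

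Assign each node $H$ to its nearest good ancestor $I$, allowing $I=H$. Suppose $H$ is $k$ generations below $I$. Then $\|V_H\|\le16^{-k}s_I/2$, and at most $64^k$ nodes of that generation are assigned to $I$.

If $n(I)=0$, discard all nodes assigned to $I$. In this case $q_I=s_I$. By (9), all discarded nodes together change each $U_t$ by at most one.

If $n(I)\ge1$, give $H$ the weight $2^{-k-1}q_I$. By (9), the weights at each integer sum to at most one. The nodes assigned to $I$ cost at most

$$\sum_{k\ge0}64^k\,\frac{(16^{-k}s_I/2)^2}{2^{-k-1}q_I}=\frac{s_I^2}{q_I}=q_I\Big(\sqrt{n(I)+1}+\sqrt{n(I)}\Big)^2\le6q_I\,n(I).$$

Summing over $I$ and using (9) once more gives $\Gamma_1(U)\le6n$.

**The paths $U^y$.** Let $\tau:[n]\to[T]$ be the nondecreasing map that takes the value $t$ exactly $n_t$ times. For good $I$ with $n(I)\ge1$, define

$$V_I^y=\frac{s_I}{\sqrt{n(I)}}\sum_{i:\,\tau(i)\in I}e_{y_i}e_i^\top,\qquad\text{and set}\qquad U_i^y=\sum_I\phi_I(\tau(i))\,V_I^y.$$

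Since $\|V_I^y\|=s_I$, Lemma C.1 gives $U^y\preceq C_0U$. Column $i$ of $V_I^y$ is nonzero only if $\tau(i)\in I$, and then $\phi_I(\tau(i))=1$. So $U_i^ye_i=m_ie_{y_i}$, where $m_i$ is the sum in (10) at $t=\tau(i)$. Thus $m_i\ge1$. □

### C.2 Proof of Theorem 9

Assume $\Gamma_\delta(U)>0$, since otherwise the empty instance suffices. Then $R>\delta$. We use the identity $\Gamma_1(U/a)=\Gamma_a(U)/a^2$, and the fact that $\Gamma_a$ is nonincreasing in $a$.

**The delay term.** Apply Theorem 8 to $U/(8C_0)$. Since $8C_0\le\delta$, this gives $n\ge c\,\Gamma_\delta(U)$ and $U^y\preceq U/8$. Draw $y$ uniformly from $\{1,2\}^n$. Add a feature coordinate $0$, and define

$$x_i=\frac{e_0+e_i}{\sqrt2},\qquad U'_i=4U_i^y+\sqrt2\,(\ln K)(e_1+e_2)e_0^\top.$$

Repeat each example and its comparator $D+1$ times, with constant delay $D$. The resulting path is calmer than $U$, because the added term is constant and $\|U'_i\|\le R/2+2\ln K\le R$.

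The comparator's loss in each round is at most $\log_2(1+2e^{-2\sqrt2})<\frac14$. No feedback about $y_i$ arrives before its last repetition has been predicted, so each prediction errs with probability at least $\frac12$. For some $y$, the surrogate regret is therefore at least $n(D+1)/4$.

**The bandit term.** Let $a=\ln(6K)$ and apply Theorem 8 to $U/(C_0a)$. This gives $n\ge c\,\Gamma_\delta(U)/\ln^2K$ and $aU^y\preceq U$. Draw $y$ uniformly from $[K]^n$. Repeat each $x_i=e_i$ and its comparator $aU_i^y$ for $\lfloor K/2\rfloor$ rounds, without delay.

The comparator's loss in each round is at most $\log_2(1+Ke^{-a})<\frac14$. Fix the learner's randomness and the earlier labels. Consider the guesses it would make on $x_i$ if it were told each time that it was wrong. With probability at least $\frac12$, the label $y_i$ is none of these, and then every guess is wrong. For some $y$, the surrogate regret is therefore at least $n\lfloor K/2\rfloor/4$.

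The first instance proves the full information bound. The harder of the two instances proves the bandit bound. □

### C.3 Proof of Corollary 10

Sufficiency follows from Theorems 5 and 6. For necessity, apply Theorem 9 to $sU$. By attainability and regularity,

$$s^2\Psi(U)=\Psi(sU)\ge c(D+b)\,\Gamma_\delta(sU)=c(D+b)\,s^2\,\Gamma_{\delta/s}(U).$$

Lemma A.1(ii) gives $\Gamma(U)\le2\Gamma_{\delta/s}(U)+2T\delta^2/s^2$. Divide the display by $s^2$ and let $s\to\infty$. □
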